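# HIGHER CRITICISM WHEN DEPENDENCE TAKES THE PLACE OF A KNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An unknown noise distribution and dependence among components are usually treated as separate obstacles to detecting sparse signals. We ask how they interact, and find that the second can remove the first. Let the noise be an invertible linear process, other than an independent sequence, with unknown coefficients and unknown disturbance distribution. We construct a higher-criticism test that uses a single data vector. Over a nonparametric class of distributions it has the same detection boundary as the likelihood-ratio test for which everything is known. We find that boundary explicitly for a wide range of light and heavy tails. For moving averages with polynomial tails, the smallest detectable signal in dimension $p$ has size $\exp(c\sqrt{\log p})$, and we determine $c$. Ordinary and innovated higher criticism need a positive power of $p$.

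**KEYWORDS.** Additive outlier, detection boundary, distribution-free test, heavy tails, linear process, signal detection, sparsity.

**SHORT TITLE.** Dependence and unknown distribution.

## 1 Introduction

Delaigle and Hall (2009) examined two assumptions behind the higher-criticism method of Donoho and Jin (2004): a known null distribution and independent components. They showed that a sufficiently accurate approximation can replace the true distribution. They also showed that little harm is done when the noise is a linear process with geometrically decreasing coefficients. The two difficulties were analysed one at a time, and polynomial tails were set aside as the simpler case.

We ask what happens when the difficulties occur together, with only one vector observed and no approximation to its distribution. For independent components nothing can be done, because randomly placed shifts turn one identically distributed sequence into another. For a linear process the position is different. A large disturbance affects one autoregressive residual, whereas a signal affects several consecutive residuals. No change in the disturbance distribution can imitate the latter effect.

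It is less obvious that this is enough for optimal detection. Near the detection boundary most apparent signals can be due to chance, and their expected number has to be known very precisely. We show that nevertheless nothing is lost on the scale of the boundary, provided the components are dependent. We also show that dependence changes the order of magnitude of the boundary when tails are heavy. Suppose the noise is $\xi_j+\theta\xi_{j-1}$, where $0<|\theta|<1$ and $\xi_j$ has Student's distribution with $\alpha>2$ degrees of freedom. Let a fraction $p^{-\beta}$ of the $p$ components be shifted by $\nu$, where $\frac12<\beta<1$. Then the boundary is

$$\log\nu\sim\Big\{\frac{2(2\beta-1)\log(1/|\theta|)}{\alpha+1}\,\log p\Big\}^{1/2},\tag{1.1}$$

and our test attains it without knowing $\theta$, $\beta$, $\nu$ or the distribution. Higher criticism, applied to the data or to a linear filtering of them, does not respond until $\nu$ is about $p^{(2\beta-1)/\alpha}$.

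The closest earlier work is that of Hall and Jin (2010). They showed that correlation helps when the noise is Gaussian, changing the detectable amplitude by a constant factor under short-range dependence, and they introduced innovated higher criticism. For independent noise with a known distribution, boundaries were obtained by Ingster (1997), Donoho and Jin (2004) and Cai and Wu (2014). We follow the last authors in using Hellinger distance. Arias-Castro and Ying (2019) treated regularly varying log-tails and power laws, and found that the latter call for a scan over intervals. Methods that avoid a known null have relied on symmetry (Arias-Castro and Wang, 2017) or on replication (Delaigle, Hall and Jin, 2011; Stoepker *et al.*, 2024); we need neither. The residual pattern left by an additive outlier is classical; see Fox (1972) and Chen and Liu (1993). Burridge and Taylor (2006) studied the sensitivity of outlier tests to non-normality. We know of no earlier sharp sparse-detection boundary for non-Gaussian linear processes, even with a known distribution.

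Section 2 defines the test. Theorem 3.1 controls its size, and gives a deterministic condition for full power, assuming little more than finite variance. Theorem 3.2 compares it with the likelihood-ratio test. Theorem 3.3 evaluates the boundary, and Theorem 3.4 treats polynomial tails and moment classes. Section 4 discusses other methods, classification and limitations. Proofs are in section 5 and the appendix.

## 2 Methodology

### 2.1 Model

We observe

$$Z_j=V_j+\nu s_j,\qquad V_j=\sum_{k\ge0}a_k\,\xi_{j-k},\qquad 1\le j\le p,$$

where $a_0=1$, $\nu=\nu(p)>0$, and the disturbances $\xi_j$ are independent copies of a variable $\xi$ with distribution $F$. They need not be centred. Put $a(z)=\sum_k a_kz^k$ and $1/a(z)=\sum_{k\ge0}b_kz^k$.

Under $H_0$ every $s_j$ is zero. Under $H_1(\beta,\nu)$ the $s_j$ are independent Bernoulli variables, independent of the noise, with mean $\epsilon=p^{-\beta}$. Throughout, $\frac12<\beta<1$. The hypotheses *merge* if the total-variation distance between the two distributions of the data tends to zero. In that case the error probabilities of every test have a sum tending to 1.

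### 2.2 Residuals

Define

$$L=\lceil(\log p)^2\rceil,\qquad D=L+1,\qquad \tau=\exp\{(\log\log p)^2\}.$$

Thus $\tau=p^{o(1)}$, and $\tau$ eventually exceeds every power of $L$. Let $X_j=(1,Z_{j-1},\ldots,Z_{j-L})^T$ and $\ell(x)=(1+x^2)^{1/2}$, and write $\|\cdot\|$ for the Euclidean norm. Let $(\hat\phi_0,\hat b_1,\ldots,\hat b_L)$ minimise the convex function

$$S(\phi)=\sum_{j=L+1}^p\|X_j\|^{-1}\,\ell(Z_j+\phi^TX_j).$$

This is a bounded-influence estimator of the kind proposed by Denby and Martin (1979). With $\hat b_0=1$, the residuals are $\hat e_j=\sum_{k=0}^L\hat b_kZ_{j-k}$, for $L<j\le p$.

### 2.3 Higher criticism without a null distribution

For an interval $I$ let $g_I(x)=\{1-\tau\,\mathrm{dist}(x,I)\}_+$. A *box* is a product $B=I_0\times\cdots\times I_L$ of intervals, and $g_B(x)=\prod_kg_{I_k}(x_k)$. When only some sides of a box are specified, the others equal $\mathbb R$. We write $B^+$ for $B$ with each side extended by $1/\tau$ at both ends. For a sequence $x$, and $d=1$ or $D$, put

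$$N_d(B;x)=\sum_{j=L+1}^{p-LD}g_B(x_j,x_{j+d},\ldots,x_{j+Ld})^2.$$

Our statistic is

$$\mathrm{hc}=\sup_B\big\{N_1(B;\hat e)^{1/2}-N_D(B;\hat e)^{1/2}\big\},\tag{2.1}$$

and *the test* rejects $H_0$ when $\mathrm{hc}>\tau^2$.

Here $N_1$ counts occurrences of a pattern among consecutive residuals. The count $N_D$, of the same pattern among widely spaced residuals, replaces the null expectation used in ordinary higher criticism. The square roots provide the standardisation. As in Delaigle and Hall (2009), a crude critical value of size $p^{o(1)}$ is adequate.

## 3 Theoretical properties

### 3.1 Size and power for general distributions

In this subsection $F$ may depend on $p$, and $M\ge2$ is a constant that the test does not use.

**Condition A**

(A1) $|a_k|+|b_k|\le Me^{-k/M}$ for all $k$.

(A2) $E\xi^2\le M$ and $\sup_xP(|\xi-x|\le1/M)\le1-1/M$.

(A3) The function $a$ does not depend on $p$, and is not identically 1.

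(A4) $(\log p)^2P(|\xi|>c\nu)\to0$ for each $c>0$.

Every causal, invertible ARMA process satisfies (A1) for some $M$, and every nondegenerate distribution with finite variance satisfies (A2). By (A3), at least two of the $b_k$ are nonzero. Given (A2), condition (A4) forces $\nu\to\infty$. It holds whenever $\nu/\log p\to\infty$, and for much smaller $\nu$ if the tails are light.

Let $Q_0$ and $Q_1$ be the distributions of $(\xi_k)_{0\le k\le L}$ and $(\xi_k+\nu b_k)_{0\le k\le L}$. Define a deterministic quantity $\overline{\mathrm{hc}}\ge0$ by

$$\overline{\mathrm{hc}}^{\,2}=\sup_B\;p\epsilon\,Q_1(B)\min\Big\{1,\frac{\epsilon\,Q_1(B)}{Q_0(B^+)}\Big\},$$

where the minimum is 1 if $Q_0(B^+)=0$.

**Theorem 3.1.** (a) *Under $H_0$ the probability of rejection tends to zero, uniformly over all $a$ and $F$ satisfying* (A1) *and* (A2).

(b) *Assume Condition A. If $\overline{\mathrm{hc}}\ge p^\eta$ for some fixed $\eta>0$, or if $\nu>p^{1/4}$, then the power against $H_1(\beta,\nu)$ tends to 1.*

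**Remark 3.1:** *Dependence is necessary.* Suppose $a\equiv1$ and $\epsilon\nu^2$ is bounded. Under $H_1$ the data are then a random sample from $(1-\epsilon)F+\epsilon F(\cdot-\nu)$, which satisfies (A2) with a larger $M$. Hence any test that has property (a) for every $M$ has power tending to zero.

### 3.2 Comparison with the likelihood-ratio test

**Condition B**

(B1) $F$ does not depend on $p$, and has a positive density $f$. The line can be divided into finitely many intervals on each of which $f$ is monotone.

(B2) For constants $c,C>0$, and all $x,y$ with $|x-y|\le1$,
$$|\log f(x)-\log f(y)|\le C|x-y|^c\{1+|\log f(x)|\}^C.$$

Neither symmetry nor a particular rate of tail decay is required. Student, logistic, Gumbel and generalised normal densities satisfy Condition B, as do finite normal mixtures.

**Theorem 3.2.** *Assume Conditions A and B, and let $\frac12<\beta<\beta'<1$. Suppose there are tests of $H_0$ against $H_1(\beta',\nu)$, allowed to depend on $a$, $F$, $\beta'$ and $\nu$, whose sum of error probabilities is bounded away from 1. Then the power of the test* (2.1) *against $H_1(\beta,\nu)$ tends to 1.*

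Since $\beta'-\beta$ is arbitrarily small, knowing $a$ and $F$ does not improve the critical sparsity exponent.

### 3.3 Explicit boundaries

**Condition C**

As $|x|\to\infty$, $-\log f(x)\sim h(|x|)$, where $h$ is nondecreasing, vanishes on $[0,1]$, and is regularly varying at infinity with index $\gamma\ge0$.

The appropriate measure of signal strength is

$$K(\nu)=\sum_{k\ge0}h(\nu|b_k|).$$

For $\gamma>1$ put $\beta_\gamma=1-2^{-\gamma/(\gamma-1)}$. The curves of Donoho and Jin (2004) are

$$\rho_\gamma(\beta)=\begin{cases}2\beta-1,&\gamma\le1,\\ (2\beta-1)\,(1-2^{-1/(\gamma-1)})^{\gamma-1},&\gamma>1,\ \beta\le\beta_\gamma,\\ \{1-(1-\beta)^{1/\gamma}\}^\gamma,&\gamma>1,\ \beta>\beta_\gamma.\end{cases}$$

**Theorem 3.3.** *Assume* (A1)–(A3) *and Conditions B and C, and let $K(\nu)/\log p\to w\in(0,\infty)$. If $w<\rho_\gamma(\beta)$ the hypotheses merge. If $w>\rho_\gamma(\beta)$ the power of the test tends to 1.*

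When $\gamma>0$ we have $K(\nu)\sim h(\nu)\sum_k|b_k|^\gamma$, so dependence multiplies the effective amplitude by $(\sum_k|b_k|^\gamma)^{1/\gamma}$. For normal disturbances this is the Toeplitz boundary of Hall and Jin (2010). Here it is attained without knowing that the noise is normal.

### 3.4 Polynomial tails

Let $f(x)=|x|^{-\alpha-1+o(1)}$, so that $h=(\alpha+1)\log^+$ and $\gamma=0$. For an autoregression with exactly $r\ge2$ nonzero $b_k$, Theorem 3.3 puts the boundary at

$$\nu=p^{(2\beta-1)/\{r(\alpha+1)\}}.$$

The exponent depends on the number of nonzero coefficients, but not on their values. A moving-average component takes the boundary off the polynomial scale.

**Theorem 3.4.** *Assume* (A1) *and* (A3)*, and let $a$ be rational, with nonconstant numerator in lowest terms. Then, with $\kappa\in(0,\infty)$ given by* (A.1) *in the appendix,*

$$\sum_k\log^+(\nu|b_k|)\sim\kappa\,(\log\nu)^2\quad\text{as }\nu\to\infty.\tag{3.1}$$

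*Suppose that $\kappa(\log\nu)^2/\log p\to\zeta\in(0,\infty)$.*

(a) *Let $f(x)=|x|^{-\alpha-1+o(1)}$ satisfy Condition B, with $\alpha>2$. The hypotheses merge if $(\alpha+1)\zeta<2\beta-1$. The power of the test tends to 1 if $(\alpha+1)\zeta>2\beta-1$.*

(b) *Let $\alpha\ge2$, let $M$ be sufficiently large, and let $\mathcal F$ consist of all distributions satisfying* (A2) *and $E|\xi|^\alpha\le M$. If $\alpha\zeta<2\beta-1$, the hypotheses merge for some sequence of distributions in $\mathcal F$. If $\alpha\zeta>2\beta-1$, the power tends to 1 uniformly over $\mathcal F$.*

For $a(z)=\sum_{k=0}^q\theta^kz^k$, the form of filter in the simulations of Delaigle and Hall (2009), we have $1/a(z)=(1-\theta z)/\{1-(\theta z)^{q+1}\}$. Hence $\kappa=1/\{(q+1)\log(1/|\theta|)\}$, and $q=1$ gives (1.1). Part (b) with $\alpha=2$ shows that finite variance alone makes signals of size $p^{o(1)}$ detectable.

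## 4 Further results

### 4.1 Linear filtering is not enough

Innovated higher criticism applies a banded linear filter and then counts exceedances. The next result shows that no such filter recovers the gain in Theorem 3.4.

Let $U_j=\sum_{|k|\le L'}c_kV_{j-k}$, where $L'=p^{o(1)}$ and the $c_k$ are nonrandom, with $\max|c_k|=1$. Define $U_j'$ in the same way from $Z$, and let $\Psi$ be the distribution function of $|U_j|$.

**Proposition 4.1.** *Assume* (A1)*, and let $F$ be fixed with $P(|\xi|>x)=x^{-\alpha+o(1)}$, $\alpha>2$. If $\nu=O(p^t)$ with $0<t<(2\beta-1)/\alpha$, then under $H_1(\beta,\nu)$,*

$$\sup_{u:\,\Psi(u)\ge1/2}\frac{\big|\sum_j\{\mathbf 1(|U_j'|\le u)-\mathbf 1(|U_j|\le u)\}\big|}{[p\Psi(u)\{1-\Psi(u)\}]^{1/2}}=o_p(1).$$

*Proof.* Write $U_j=\sum_kd_k\xi_{j-k}$. Then $\sum|d_k|=p^{o(1)}$, and $\max|d_k|\ge1/\sum|b_k|$ because $c=b*d$. Conditioning on all disturbances except the one with the largest coefficient gives $1-\Psi(u)\ge C_\eta^{-1}(1+u)^{-\alpha-\eta}$ for each $\eta>0$.

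Put $\nu'=(2L'+1)\nu$. The $j$th summand vanishes unless a signal lies within $L'$ of $j$ and $u\le|U_j|+\nu'$. The signals are independent of the noise, so the supremum has mean at most

$$p^{1/2-\beta+o(1)}\,E(1+|U_j|+\nu')^{(\alpha+\eta)/2}.$$

This tends to zero for small $\eta$. ∎

### 4.2 Classification

Consider the classification problem of Delaigle and Hall (2009), with fixed training sample sizes. Let every vector have noise as in section 2.1, and let the population means differ by $\nu s$. If $\bar X$ and $\bar Y$ are the training means, the noise in $Z-\bar X$ and in $Z-\bar Y$ is a linear process with the same function $a$. Exactly one of these vectors contains a signal.

Assign $Z$ to the population giving the smaller value of (2.1). That statistic is unchanged when the data change sign. So Theorems 3.1(a) and 3.4(b) show that, for the filters in Theorem 3.4, the error probability tends to zero if $F$ is fixed and nondegenerate, $E|\xi|^\alpha<\infty$ and $\alpha\zeta>2\beta-1$. We do not claim that this constant is optimal for classification.

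### 4.3 Limitations

The test relies on stationarity and invertibility, and other forms of dependence can be mistaken for a signal. The results are asymptotic. The critical value is not designed for moderate $p$, and we have not addressed efficient computation of the supremum in (2.1).

## 5 Technical arguments

Below, $c$ and $C$ are positive constants that may change from line to line. For a distribution $G$ we write $G[B]=\int g_B^2\,dG$, and similarly $G[I]$.

### 5.1 Two lemmas

Both lemmas hold under either hypothesis, uniformly in $\nu$ and in $a$ and $F$ satisfying (A1) and (A2).

**Lemma 5.1.** $\sum_{k=1}^L|\hat b_k-b_k|=O_p(L^6p^{-1/2})$.

*Proof.* Let $\mu$ solve $E\ell'(\xi-\mu)=0$; by (A2), $|\mu|\le C$. Put $\phi^*=(-\mu,b_1,\ldots,b_L)^T$. Define $X_j^0$ and $S^0$ with $V$ in place of $Z$, and obtain $X_j'$ from $X_j^0$ by truncating each moving average at lag $L$. Then

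$$V_j+\phi^{*T}X_j^0=\xi_j-\mu-r_j,\qquad r_j=\sum_{k>L}b_kV_{j-k}.$$

By (A1), $\max_j|r_j|$ and $\max_j\|X_j'-X_j^0\|$ are $O_p(p^{-C})$ for every $C$.

Every summand of $S$ and $S^0$ has a gradient of norm at most 1. The two sums differ in at most $D\sum_js_j=o_p(p^{1/2})$ terms. Apart from the effect of the $r_j$, $\nabla S^0(\phi^*)$ is a sum of bounded martingale differences. Therefore

$$\sup_\phi\|\nabla S(\phi)-\nabla S^0(\phi)\|=o_p(p^{1/2}),\qquad\|\nabla S^0(\phi^*)\|=O_p(p^{1/2}).\tag{5.1}$$

Define
$$G=\sum_j\mathbf 1(\xi_j^2\le2M,\ \|X_j'\|\le L)\,X_j'X_j'^T.$$
Since $\ell''$ is positive and continuous, the Hessian of $S^0$ on the ball $\|\phi-\phi^*\|\le1/L$ is bounded below by $cL^{-1}G$, up to an error $o_p(1)$.

For a unit vector $u$ write $u^TX_j^0=u_0+\sum_{k\ge1}d_k\xi_{j-k}$, so that $u_k=(b*d)_k$ for $1\le k\le L$. If $\max_{k\ge1}|u_k|\ge L^{-2}$, then some $|d_k|\ge cL^{-2}$. Conditioning on the other disturbances and using (A2) gives

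$$P(|u^TX_j^0|>cL^{-2})\ge1/M.$$

Otherwise $|u_0|=1-o(1)$ and $E|u^TX_j^0-u_0|=O(1/L)$, so the same bound holds. Also $P(\|X_j'\|>L)=O(1/L)$, and $\xi_j$ is independent of $X_j'$. Hence $u^TE(G)u\ge cpL^{-4}$.

The summands of $G$ are $2L$-dependent with entries bounded by $L^2$, so $G-EG$ has Frobenius norm $O_p(L^4p^{1/2})$. With probability tending to 1, the Hessian therefore has smallest eigenvalue at least $cpL^{-5}$ throughout the ball. By (5.1), uniformly in $\|v\|\le1/L$,

$$v^T\nabla S(\phi^*+v)\ge cpL^{-5}\|v\|^2-O_p(p^{1/2})\|v\|.$$

Convexity places every minimiser within $O_p(L^5p^{-1/2})$ of $\phi^*$, and the lemma follows. ∎

Define
$$e_j=\xi_j+\nu\sum_{k=0}^Lb_ks_{j-k},$$
and define $\tilde e_j$ likewise with $\hat b_k$ in place of $b_k$. Then $\hat e_j-\tilde e_j=\sum_{k=1}^L(\hat b_k-b_k)V_{j-k}-r_j$. Lemma 5.1 and Young's inequality give

$$\|\hat e-\tilde e\|=O_p(L^6),\qquad\|\tilde e-e\|=O_p(L^6\nu\epsilon^{1/2}),\tag{5.2}$$

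and $\tilde e=e$ under $H_0$. Since $|g_B(x)-g_B(y)|\le\tau\sum_k|x_k-y_k|$, we also have, for all $B$,

$$|N_d(B;x)^{1/2}-N_d(B;y)^{1/2}|\le\tau D\|x-y\|.\tag{5.3}$$

Let $W_d$ be the distribution of $(e_j,e_{j+d},\ldots,e_{j+Ld})$, and let $n\sim p$ be the number of terms in $N_d$.

**Lemma 5.2.** *For $d=1$ and $d=D$,* $\ \sup_B|N_d(B;e)^{1/2}-(nW_d[B])^{1/2}|=O_p(L^2)$.

*Proof.* We use the Vapnik–Chervonenkis inequalities for relative deviations (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Let $\hat G$ be the empirical distribution of $n_0$ independent draws from $G$. Suppose a class of sets picks out at most $\mathcal S$ subsets of any $2n_0$ points. Then each of $\sup(G-\hat G)/G^{1/2}$ and $\sup(\hat G-G)/\hat G^{1/2}$, taken over the class, is at most $2\{\log(4\mathcal S/\delta)/n_0\}^{1/2}$ with probability at least $1-\delta$.

For boxes, $\mathcal S\le(2n_0+1)^{2D}$. Divide the indices $j$ into residue classes modulo $D^2$; within a class the vectors are independent. Take $\delta=1/p$. With probability $1-O(D^2/p)$, in every class and for every box, the square roots of the count and of its mean differ by at most $C(D\log p)^{1/2}$. The triangle inequality in $\mathbb R^{D^2}$ gives the bound $CD(D\log p)^{1/2}=O(L^2)$ for the total counts.

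Finally, $g_B^2$ is the expected indicator of the random box $\prod_k\{g_{I_k}^2\ge U_k\}$, where the $U_k$ are independent and uniform on $(0,1)$. Minkowski's inequality transfers the bound to $N_d$. ∎

### 5.2 Proof of Theorem 3.1

Under $H_0$, and under $H_1$ when $\nu\le p^{1/4}$, results (5.2), (5.3) and Lemma 5.2 give

$$\mathrm{hc}=n^{1/2}\sup_B\big(W_1[B]^{1/2}-W_D[B]^{1/2}\big)+O_p(\tau L^7).\tag{5.4}$$

Under $H_0$ we have $W_1=W_D$, which proves (a).

For (b), suppose first that $\nu\le p^{1/4}$ and $\overline{\mathrm{hc}}\ge p^\eta$. Put $\delta=p^{(\eta-1)/2}$ and $I^*=[-(2M)^{1/2},(2M)^{1/2}]$, so that $F(I^*)\ge\frac12$. It suffices to show that the supremum in (5.4) is at least $c\delta/D$.

Let $\tilde F$ be the distribution of $e_j$, so that $W_D=\tilde F^{\otimes D}$. Consider the events that $s_{j-L},\ldots,s_{j+L}$ all vanish, and that only $s_j$ is nonzero. They show that

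$$W_1\ge(1-2D\epsilon)(Q_0+\epsilon Q_1).\tag{5.5}$$

The difficulty is that signals also inflate $W_D$. We distinguish two cases, according to whether this inflation is appreciable.

*Case 1: $\tilde F[I]^{1/2}\le F[I]^{1/2}+\delta$ for every interval $I$.* Replacing one factor at a time gives $W_D[B]^{1/2}\le Q_0[B]^{1/2}+D\delta$ for every box. Now use (5.5), the bounds $Q_1[B]\ge Q_1(B)$ and $Q_0[B]\le Q_0(B^+)$, and the inequality

$$(x+y)^{1/2}-x^{1/2}\ge\tfrac13\{y\min(1,y/x)\}^{1/2}.$$

The supremum is at least $\frac13p^{-1/2}\,\overline{\mathrm{hc}}-D\delta-3D\epsilon$, which exceeds $\delta$ for large $p$.

*Case 2: $\tilde F[I]^{1/2}>F[I]^{1/2}+\delta$ for some $I$.* Let $F_k$ be the distribution of $\xi+\nu b_k$, and let $l$ maximise $F_k[I]$ over $0\le k\le L$. Put $x=F[I]$ and $y=\epsilon F_l[I]$. Two or more signals affect $e_j$ with probability at most $(D\epsilon)^2\le1/p$. Hence

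$$\tilde F[I]\le x+Dy+1/p.$$

It follows that $(x+Dy)^{1/2}-x^{1/2}\ge\delta/2$, and by concavity

$$(x+y)^{1/2}-x^{1/2}\ge\delta/(2D).\tag{5.6}$$

In particular $y\ge\delta^2/(4D^2)$ and $y\ge x^{1/2}\delta/D$. So $1/p=o(y)$ and $xD\epsilon=o(y)$.

By (A3) there are two fixed indices with nonzero $b_k$. Let $l'$ be one of them that differs from $l$. Put $I'=\nu b_{l'}+I^*$ and $z=F[I']$. Then $Dz\to0$ by (A4), and $\tilde F[I']\le z+D\epsilon$. Let $B$ have side $I$ at position $l$ and side $I'$ at position $l'$. For large $p$,

$$W_1[B]\ge(1-2D\epsilon)(xz+y/2)\ge xz+y/3,$$
$$W_D[B]\le(x+Dy+1/p)(z+D\epsilon)\le xz+y/6.$$

The square roots differ by at least $y/\{12(x+y)^{1/2}\}$. By (5.6) this is at least $\delta/(24D)$, as required.

It remains to treat $\nu>p^{1/4}$. Fix $k\ge1$ with $b_k\ne0$. With probability tending to 1, $|\hat b_k|\ge|b_k|/2$. Let $B$ have sides $\nu+I^*$ at position 0 and $\nu\hat b_k+I^*$ at position $k$.

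An index $j$ contributes 1 to $N_1(B;\tilde e)$ if $s_j=1$, no other signal lies within distance $L$, and $\xi_j,\xi_{j+k}\in I^*$. The number of such indices has mean at least $\{\frac14-o(1)\}p\epsilon$ and variance $O(Lp\epsilon)$.

An index $j$ contributes to $N_D(B;\tilde e)$ only if, for both $i=j$ and $i=j+kD$, either $|\xi_i|>c\nu$ or one of $s_{i-L},\ldots,s_i$ is nonzero. The expected number of such indices is at most $p(C\nu^{-2}+D\epsilon)^2=O(1)$. By (5.3) and the first part of (5.2), $\mathrm{hc}\ge c(p\epsilon)^{1/2}$ with probability tending to 1. ∎

### 5.3 Proof of Theorem 3.2

Define

$$R=\prod_{k=0}^L\frac{f(\xi_k)}{f(\xi_k+\nu b_k)},\qquad\Delta(\beta)=p\epsilon\,E\min(1,\epsilon R).$$

**Lemma 5.3.** *Assume* (A1) *and* (A2)*, that $\nu=O(p^C)$, and that $f>0$ satisfies $\int|f(x-t)-f(x)|\,dx\le C|t|$. Then the total-variation distance between $H_0$ and $H_1(\beta,\nu)$ is at most $D\Delta(\beta)^{1/2}+o(1)$.*

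Under Condition B, $f$ has bounded variation, so the assumption on $f$ holds.

*Proof.* Set $s_i=0$ outside $1\le i\le p$. The data are a fixed function of the sequence $\xi+\nu\,b*s$. Let $b^L$ denote $b$ truncated at lag $L$. Replacing $b$ by $b^L$ changes the distribution of that sequence by at most $Cp\nu\sum_{k>L}|b_k|=o(1)$ in total variation.

Write $s=s^{(1)}+\cdots+s^{(D)}$ according to the residue of the index modulo $D$, and add these independent parts one at a time. Adding the same independent sequence to two random sequences cannot increase their distance. So the total distance is at most the sum, over $i$, of the distances between $\xi$ and $\xi+\nu\,b^L*s^{(i)}$.

These two sequences differ in at most $p$ disjoint, independent blocks, with distributions $Q_0$ and $(1-\epsilon)Q_0+\epsilon Q_1$ respectively. If $q_0,q_1$ are the densities of $Q_0,Q_1$, the squared Hellinger distance for one block is at most

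$$\int\frac{\epsilon^2(q_1-q_0)^2}{q_0+\epsilon q_1}\le\epsilon^2+\epsilon\int q_1\min(1,\epsilon q_1/q_0)=\epsilon^2+\Delta/p.$$

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The total is thus at most $D(p\epsilon^2+\Delta)^{1/2}+o(1)$, and $D^2p\epsilon^2\to0$. ∎

Let $\mathcal K=\{k\le L:\nu|b_k|>1/\tau\}$ and $m=|\mathcal K|$. By (A1), $m\le C\log(\nu\tau)$. Let $R_{\mathcal K}$ be the part of the product $R$ indexed by $\mathcal K$. Put

$$\lambda(x)=\lfloor\log\{\|f\|_\infty/f(x)\}\rfloor,\qquad\Lambda=\lceil6\log p\rceil.$$

Finite variance and the Cauchy–Schwarz inequality give $\int f^{1/2}<\infty$, so $Ee^{\lambda(\xi)/2}<\infty$. Hence

$$P\Big\{\max_{k\le L}\lambda(\xi_k)>\Lambda\Big\}\le CDp^{-3},\qquad P\Big\{\sum_{k\in\mathcal K}\lambda(\xi_k)>\Lambda\Big\}\le C^mp^{-3}.\tag{5.7}$$

Outside the first event, (B2) gives $|\log(R/R_{\mathcal K})|\le CD\tau^{-c}\Lambda^C\to0$. Therefore

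$$\Delta\le2p\epsilon\,E\min(1,\epsilon R_{\mathcal K})+o(1/p).\tag{5.8}$$

The next lemma shows that a single box carries nearly all the information.

**Lemma 5.4.** *Under* (A2) *and Condition B, if $m=o(\log p)$ then $\Delta\le p^{o(1)}\,\overline{\mathrm{hc}}^{\,2}+o(1)$.*

*Proof.* Let $u$ and $v$ be vectors of nonnegative integers indexed by $\mathcal K$, with $\sum u_k\le\Lambda$ and $\sum v_k\le2\Lambda$. By (B1), each set

$$\{x:\lambda(x-\nu b_k)=u_k,\ \lambda(x)\ge v_k\}$$

is a union of at most $C$ bounded intervals. Choosing one such interval $I_k$ for each $k\in\mathcal K$ gives a box $B_0$, to which we attach the number $\omega=\exp\sum(v_k-u_k)$. The number of pairs $(B_0,\omega)$ is at most

$$C^m\binom{\Lambda+m}{m}\binom{2\Lambda+m}{m}=p^{o(1)}.$$

Put $x_k=\xi_k+\nu b_k$, and suppose the second event in (5.7) fails. Take $u_k=\lambda(\xi_k)$. If $\sum\lambda(x_k)\le2\Lambda$, take $v_k=\lambda(x_k)$; then $R_{\mathcal K}\le e^m\omega$. Otherwise take $v_k\le\lambda(x_k)$ with sum $2\Lambda$; then $\epsilon\omega\ge1$. In both cases $x$ lies in one of the boxes, and $\min(1,\epsilon R_{\mathcal K})\le e^m\min(1,\epsilon\omega)$. By (5.7) and (5.8),

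$$\Delta\le p^{o(1)}\max_{(B_0,\omega)}p\epsilon\,Q_1(B_0)\min(1,\epsilon\omega)+o(1).\tag{5.9}$$

Let $B=B_0^+$. By (B2), for large $p$, $\log f$ changes by less than 1 within distance $2/\tau$ of any point where $\lambda\le2\Lambda$. Consequently $f(x-\nu b_k)\ge\|f\|_\infty e^{-u_k-2}$ on the $k$th side of $B$. Likewise $f(x)\le\|f\|_\infty e^{1-v_k}$ on the $k$th side of $B^+$, since a larger value would force $\lambda<v_k$ somewhere in $I_k$. The second side is at most twice as long as the first. Thus $Q_1(B)/Q_0(B^+)\ge(2e^3)^{-m}\omega$. Since $Q_1(B)\ge Q_1(B_0)$, the lemma follows from (5.9). ∎

To prove Theorem 3.2 we may pass to a subsequence along which one of the following holds.

(i) $\nu>p^{1/4}$. Theorem 3.1(b) applies directly.

(ii) $\nu\le p^{1/4}$ and $m=o(\log p)$. The assumption of the theorem and Lemma 5.3 give $\Delta(\beta')\ge cD^{-2}$. By definition, $\Delta(\beta)\ge p^{\beta'-\beta}\Delta(\beta')$. Lemma 5.4 now gives $\overline{\mathrm{hc}}\ge p^\eta$ for some $\eta>0$.

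(iii) Infinitely many $b_k$ are nonzero, and $\nu\ge p^c$. Fix $r\ge1/(2c)$ indices with $b_k\ne0$, and give $B$ the sides $\nu b_k+I^*$ there. Then $Q_1(B)\ge2^{-r}$ and $Q_0(B^+)=O(\nu^{-2r})=O(1/p)$. So $\overline{\mathrm{hc}}^{\,2}\ge2^{-r}p\epsilon$ for large $p$.

In cases (ii) and (iii), Theorem 3.1(b) again completes the proof. ∎

### 5.4 Proof of Theorem 3.3

*Preliminaries.* Monotone tails and finite variance give $f(x)=o(|x|^{-3})$, so $h(x)\ge\{3+o(1)\}\log x$. As $h(\nu)\le K(\nu)=O(\log p)$, we have $\nu=O(p^C)$. If infinitely many $b_k$ are nonzero then $K(\nu)/\log\nu\to\infty$, so $\log\nu=o(\log p)$. In all cases, therefore, $m=o(\log p)$. For large $p$, only indices in $\mathcal K$ contribute to $K(\nu)$.

Next, $K(\nu)\le C(\log\nu)\,h(C\nu)\le Ch(\nu)^2$. Hence for each $c>0$ there is $c'>0$ with

$$P(|\xi|>c\nu)\le\sup_{|x|>c\nu}f(x)^{1/2}\int f^{1/2}\le C\exp\{-c'(\log p)^{1/2}\}.$$

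So (A4) holds.

*The case $w<\rho_\gamma(\beta)$.* Take $r=2$, unless $\gamma>1$ and $\beta>\beta_\gamma$. In that case define $r\in(1,2)$ by $1-1/r=(1-\beta)^{1-1/\gamma}$. Put $A=1$ if $\gamma\le1$, and otherwise

$$A=\{1-(1-1/r)^{1/(\gamma-1)}\}^{1-\gamma}.$$

Direct calculation gives $(r-1)A\,\rho_\gamma(\beta)=r\beta-1$.

For each small $\eta>0$ we have, for all $x,t\ge0$,

$$h(x+t)\le A'h(x)+(A+\eta)\,h(t)+C_\eta,\tag{5.10}$$

where $A'=1+\eta$ if $\gamma\le1$, and $A'<r/(r-1)$ if $\gamma>1$. For $\gamma=0$ this follows from $h(z/2)\sim h(z)$. For $\gamma>0$, monotonicity makes the convergence $h(uz)/h(z)\to u^\gamma$ uniform in $u\in[0,1]$. Then (5.10) follows from $1\le A_1u^\gamma+A_2(1-u)^\gamma$. The last inequality holds with $A_1=A_2=1$ if $\gamma\le1$. If $\gamma>1$ it holds, by Hölder's inequality, whenever $A_1^{-1/(\gamma-1)}+A_2^{-1/(\gamma-1)}=1$.

Define $J_r(t)=\int f(x)^rf(x+t)^{1-r}\,dx$. Condition C and (5.10) give, for every $\eta>0$,

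$$J_r(t)\le C_\eta\exp\{(r-1)(A+\eta)\,h(|t|)\}.$$

The integral over $x$ converges when $\gamma>1$ because $(r-1)A'<r$. It converges when $\gamma\le1$ because $A'$ is close to 1 and $h(x)\ge\{3+o(1)\}\log x$.

Using $\min(1,x)\le x^{r-1}$ in (5.8), and $m=o(\log p)$, we obtain

$$\Delta\le2p\epsilon^r\prod_{k\in\mathcal K}J_r(\nu b_k)+o(1/p)\le p^{1-r\beta+(r-1)Aw+o(1)}+o(1/p).$$

The exponent is negative, so the hypotheses merge by Lemma 5.3.

*The case $w>\rho_\gamma(\beta)$.* Fix $y\ge1$, and let $B$ have sides $y\nu b_k+[-1,1]$ for $k\in\mathcal K$. Interpret $0^\gamma$ as 0. For fixed $y'\ge0$ and $\eta>0$, Condition C gives

$$\big|\log F(y't+[-v,v])+y'^\gamma h(|t|)\big|\le\eta\,h(|t|)+C_\eta$$

for all real $t$ and $1\le v\le2$. Therefore $Q_1(B)=p^{-(y-1)^\gamma w+o(1)}$ and $Q_0(B^+)=p^{-y^\gamma w+o(1)}$. By Theorem 3.1(b), it is enough to choose $y$ so that both

$$1-\beta-(y-1)^\gamma w\qquad\text{and}\qquad1-2\beta-2(y-1)^\gamma w+y^\gamma w$$

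are positive. If $\gamma\le1$, take $y=1$.

If $\gamma>1$, put $u=yw^{1/\gamma}$. The two expressions become

$$1-\beta-(u-w^{1/\gamma})^\gamma\qquad\text{and}\qquad1-2\beta-2(u-w^{1/\gamma})^\gamma+u^\gamma.$$

Let $u_0=\rho_\gamma(\beta)^{1/\gamma}/(1-2^{-1/(\gamma-1)})$ if $\beta\le\beta_\gamma$, and $u_0=1$ otherwise. At $w=\rho_\gamma(\beta)$ and $u=u_0$, the first expression is nonnegative and the second is zero. For larger $w$, the choice $u=\max(u_0,w^{1/\gamma})$ makes both strictly positive. ∎

## APPENDIX

**A.1. Proof of (3.1).** Let $z_1,z_2,\ldots$ be the finitely many distinct zeros of $a$; all lie outside the closed unit disc. For large $k$, $b_k=\sum_l\pi_l(k)z_l^{-k}$, where the $\pi_l$ are nonzero polynomials.

Let $T$ be the order of the torsion subgroup of the multiplicative group generated by the $z_l/|z_l|$. The $T$th powers of these numbers generate a free abelian group. Write a basis as $e^{2\pi\mathrm i\omega_1},\ldots,e^{2\pi\mathrm i\omega_s}$, where possibly $s=0$. Then $1,\omega_1,\ldots,\omega_s$ are linearly independent over the rationals. By Weyl's theorem, the multiples of $\omega=(\omega_1,\ldots,\omega_s)$ are equidistributed on the $s$-dimensional torus.

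Fix $j\in\{0,\ldots,T-1\}$. If $b_{nT+j}=0$ for all large $n$, put $\sigma_j=\infty$. Otherwise, collecting the terms of largest order gives

$$b_{nT+j}=n^de^{-\sigma_jnT}\{\psi(n\omega)+o(1)\},$$

where $d\ge0$, $0<\sigma_j<\infty$, and $\psi$ is a nonzero trigonometric polynomial.

The zero set of $\psi$ has measure zero. So the upper density of $\{n:|\psi(n\omega)|\le t\}$ tends to zero with $t$. Thus $\log|b_{nT+j}|\le-\sigma_jnT+o(n)$, with equality outside a set of arbitrarily small upper density. It follows that

$$\sum_n\log^+(\nu|b_{nT+j}|)\sim\sum_n(\log\nu-\sigma_jnT)_+\sim\frac{(\log\nu)^2}{2T\sigma_j}.$$

Residues with $\sigma_j=\infty$ contribute $O(\log\nu)$. Summing over $j$ proves (3.1) with

$$\kappa=\frac1{2T}\sum_{j=0}^{T-1}\frac1{\sigma_j}.\tag{A.1}$$

Since $1/a$ is not a polynomial, some $\sigma_j$ is finite, and so $\kappa>0$.

**A.2. Proof of Theorem 3.4(a) and (b).** Part (a) follows from (3.1) and Theorem 3.3 with $h=(\alpha+1)\log^+$.

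For (b), note that $m\to\infty$, $m=O\{(\log p)^{1/2}\}$ and $\nu/\log p\to\infty$. The last property gives (A4) for every sequence in $\mathcal F$. Put $t_k=\nu b_k$, and let $B$ have sides $t_k+I^*$ for $k\in\mathcal K$. Then $Q_1(B)\ge2^{-m}$. By Markov's inequality and (3.1),

$$Q_0(B^+)\le C^m\prod_{k\in\mathcal K}\min(1,|t_k|^{-\alpha})=p^{-\alpha\zeta+o(1)}.$$

If $\alpha\zeta>2\beta-1$, Theorem 3.1(b) applies to every sequence in $\mathcal F$. This gives uniform convergence of the power.

For the converse, let $\varphi$ be the density proportional to $(1+|x|)^{-\alpha-2}$, and define

$$f=\Big(1-\sum_{k\in\mathcal K}v_k\Big)\varphi+\sum_{k\in\mathcal K}v_k\,\varphi(\cdot-t_k),\qquad v_k=m^{-2}\min(1,|t_k|^{-\alpha}).$$

These densities are uniformly bounded and have bounded moments of order $\alpha$, so they belong to $\mathcal F$ when $M$ is large. Also $\log f$ is Lipschitz with constant $\alpha+2$. Hence Lemma 5.3 applies, and the factors $J_2(t_k)$ with $k\le L$, $k\notin\mathcal K$, have product at most $e^{(\alpha+2)D/\tau}\to1$.

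Since $\varphi(x-t)/\varphi(x)\le(1+|t|)^{\alpha+2}$ and $\alpha\ge2$, Minkowski's inequality gives

$$\Big(\int f^2/\varphi\Big)^{1/2}\le1+\sum_{k\in\mathcal K}v_k(1+|t_k|)^{1+\alpha/2}\le C.$$

For $k\in\mathcal K$ we have $f(x+t_k)\ge v_k\varphi(x)$, and so $J_2(t_k)\le C/v_k$. Therefore

$$\Delta\le p\epsilon^2\prod_{k=0}^LJ_2(t_k)\le2p\epsilon^2(Cm^2)^m\prod_{k\in\mathcal K}\max(1,|t_k|^\alpha)=p^{1-2\beta+\alpha\zeta+o(1)}.$$

If $\alpha\zeta<2\beta-1$, the hypotheses merge by Lemma 5.3. ∎
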